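# Rank Minimization over Polyhedra: The Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Meka, Jain, Caramanis and Dhillon showed that the minimum rank of a matrix in the unit Frobenius ball, subject to $m$ linear inequalities of norm at most $\Delta$, can be approximated within $O(\Delta^2/\epsilon^2)$ if each inequality may be violated by $\epsilon$. They asked whether this dependence is the right one. We answer the question for the ball and for its positive semi-definite part, and for algorithms whose running time is polynomial in the input size and $\Delta/\epsilon$.

A factor of $(\Delta/\epsilon)^{2/3-\delta}$ is NP-hard to achieve for every $\delta>0$, even when a rank-one solution exists. Under the randomized Exponential Time Hypothesis, no such algorithm achieves a factor $o((\Delta^2\log m/\epsilon^2)^{1/3})$. The second bound is tight up to a constant, since a randomized rounding attains this order. Our hard instances have $m$ polynomial in $\Delta/\epsilon$, and the reductions do not use the PCP theorem.

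## 1. Introduction

Many learning tasks ask for a matrix of low rank that obeys a list of linear inequalities. The inequalities usually come from noisy data, so small violations are acceptable. In this paper we determine how much an efficient algorithm can gain from this freedom.

The problem, in the formulation of (Meka et al., 2008), is

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \operatorname{Tr}(A_iX)\ge b_i\ \ (1\le i\le m),\qquad X\in\mathcal C. \tag{RMP}$$

Throughout, $\mathcal C\subseteq\mathbb R^{n\times n}$ is the unit Frobenius ball or its intersection with the p.s.d. cone. The latter is the set used in that paper for kernel learning and in its experiments. Let $k^*$ be the optimal rank, let $\Delta=\max_i(\|A_i\|_F+|b_i|)$, and assume $m\ge2$.

A matrix is *$\epsilon$-feasible* if $\operatorname{Tr}(A_iX)\ge b_i-\epsilon$ for all $i$. An algorithm has *factor* $F$ if, on feasible instances, it finds an $\epsilon$-feasible $X\in\mathcal C$ of rank at most $Fk^*$. It is *efficient* if its running time is polynomial in the input size and $\Delta/\epsilon$.

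The online learning algorithm RMP-OCP of (Meka et al., 2008) is efficient and has factor $O(\Delta^2/\epsilon^2)$. For exact constraints, its authors proved a hardness factor of $2^{\log^{1-\delta}\Delta}$, assuming that NP has no quasi-polynomial algorithms. They conjectured that the hardness factor can be raised to order $\Delta^2$, and they asked whether the dependence on $\epsilon$ can be improved. Rescaling the constraints changes $\Delta$ and $\epsilon$ together, so we treat both as questions about $\Delta/\epsilon$.

Our results are as follows.

- Unless P = NP, no efficient deterministic algorithm has factor $O((\Delta/\epsilon)^{2/3-\delta})$ for any $\delta>0$ (Theorem 3.1).
- Under the randomized Exponential Time Hypothesis, no efficient algorithm has factor $o((\Delta^2\log m/\epsilon^2)^{1/3})$ (Theorem 3.2). This is our main result.
- Both theorems also cover a promised rank $k=\Theta((\Delta/\epsilon)^{\mu})$, for rational $\mu\in[0,1)$. The rank threshold is then $(k\Delta^2\log m/\epsilon^2)^{1/3}$, with the same losses as above. The theorems hold even if the output may leave $\mathcal C$.
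- These lower bounds cannot be raised. Rounding the output of RMP-OCP gives rank $O(k^*+(k^*\Delta^2\log m/\epsilon^2)^{1/3})$ (Theorem 5.1). In particular, quadratic hardness in $\Delta/\epsilon$ fails when $m$ is polynomial in $\Delta/\epsilon$.

## 2. Related Work and Background

The closest lower bounds that allow both extra rank and violated constraints concern matrix completion. (Hardt et al., 2014) proved NP-hardness for factors below 2 in the p.s.d. case. (Chawin & Haviv, 2025) obtained a factor of order $1/(\epsilon^2\log(1/\epsilon))$ for sufficiently large constant rank. These papers normalize the individual entries. The Frobenius norm of their solutions grows with $n$ while their factors do not, so they give no power of $\Delta/\epsilon$ in the present normalization. We know of no published lower bound of that kind for our sets $\mathcal C$.

For exact constraints over finite fields, (Guruswami et al., 2026) give subpolynomial gaps under a rank-one promise. A 2026 report of OpenAI proved polynomial-factor hardness for the nearest codeword problem; see the account in (Gao, 2026).

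Our plan of recovering a global assignment from short local lists is suggested by that work and by the list-consistency theorems of (Barto & Kozik, 2022; Guruswami et al., 2024). The step from low rank to short lists is a variant of the fact that a perturbed identity matrix has high rank (Alon, 2009). The difficulty here is to carry out both steps at the largest possible tolerance.

The rounding in Section 5 combines two known ideas. One is the convex hull of rank-$k$ matrices of bounded norm (Argyriou et al., 2012; Grussler et al., 2016). The other is rank reduction by random projection (Barvinok, 2002), applied in stages as in the rank halving of (Jain, 2026). We use two further results as black boxes.

### 2.1. Lossless Expanders

Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$, and let $g,p$ be positive integers. For a polynomial $f$ of degree below $N$ and $y\in\mathbb F_q$, put

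$$G_y(f)=\big(f(y),\ (f^{g}\bmod E)(y),\ \ldots,\ (f^{g^{p-1}}\bmod E)(y)\big)\in\mathbb F_q^p.$$

**Theorem 2.1** (Theorem 3.3 of (Guruswami et al., 2009)). *Every set $S$ of at most $g^p$ such polynomials satisfies*

$$\sum_y|G_y(S)|\ge\big(q-(N-1)(g-1)p\big)|S|.$$

When $q$ and $g$ are powers of two, each $G_y$ is additive, and $E$ can be found in deterministic polynomial time (Shoup, 1990).

### 2.2. Concentration for Random Rotations

**Theorem 2.2** (see Chapter 5 of (Meckes, 2019)). *Let $d\ge4$, let $G$ be Haar distributed on $SO(d)$, and let $F$ be 1-Lipschitz in the Frobenius norm. Then $\Pr[|F(G)-\mathbb EF(G)|\ge x]\le2\exp(-c_1dx^2)$ for all $x\ge 0$, where $c_1>0$ is an absolute constant.*

## 3. Computational Complexity

**Definition 3.1.** *Fix a rational $\mu\in[0,1)$. An input to* Gap-RMP$(\mu,R)$ *consists of constraints with $1\le\Delta\le2$, a tolerance $\epsilon$, and an integer $k=\Theta(\epsilon^{-\mu})$, with $k=1$ if $\mu=0$. The numbers $n$, $m$ and $1/\epsilon$ are polynomially related. The task is to distinguish two cases.*

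- *Yes: some p.s.d. matrix of rank $k$ and Frobenius norm at most 1 satisfies all constraints exactly.*
- *No: every $\epsilon$-feasible real matrix has rank greater than $R$.*

**Theorem 3.1.** *For every $0<\delta<2(1-\mu)/3$,* Gap-RMP$(\mu,R)$ *with $R=\epsilon^{\delta}(k/\epsilon^2)^{1/3}$ is NP-hard.*

The randomized Exponential Time Hypothesis (ETH) asserts that, for some $\gamma>0$, no bounded-error algorithm decides 3SAT with $N$ variables and $N$ clauses in time $O(2^{\gamma N})$. This is equivalent to the usual form by sparsification (Impagliazzo et al., 2001) and padding.

**Theorem 3.2.** *Assume the randomized ETH. For every $\mu$ and every $\kappa\ge1$ there is $c_0>0$ such that no bounded-error algorithm running in time $O((n+m+1/\epsilon)^\kappa)$ solves* Gap-RMP$(\mu,R)$ *with*

$$R=c_0\left(\frac{k\log m}{\epsilon^2}\right)^{1/3}.$$

The claims about factors in Section 1 are the case $\mu=0$. Given an algorithm with a smaller factor, we run it and test whether its output is $\epsilon$-feasible and has rank at most $R$. This solves the gap problem.

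## 4. Methodology

Both theorems come from one reduction. Several automata read an assignment in parallel. Each maintains a hash of what it has read and checks some of the clauses. Linear constraints describe a fractional flow through every pair of automata.

We show that a flow concentrated on few states yields a satisfying assignment. We then attach a unit vector in $\mathbb R^d$ to each state and make the matrix contain the second moment matrices of these vectors. Low rank forces the flow to concentrate. An entrywise error of $\epsilon$ changes a $d\times d$ matrix by at most $\epsilon d^{3/2}$ in trace norm, which is the source of the exponent $2/3$.

Let $\varphi$ be a 3CNF formula with $N=\ell w$ variables and $N$ clauses, where $\ell\ge2$. Split the variables into $\ell$ groups of size $w$, and do the same with the clauses. An assignment is then a word of length $\ell$ over the alphabet $\{0,1\}^w$. Put

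$$\eta=1/(20\ell^2).$$

### 4.1. Hash Programs and Evasive Vectors

A *hash program* has a seed set $Y$, a range $\mathcal L$ of size $L$ with an initial value $a_0$, and maps $f_{i,y}:\mathcal L\times\{0,1\}^w\to\mathcal L$ for $1\le i\le\ell$ and $y\in Y$. It hashes the empty word to $a_0$ and a word $xz$ of length $i$ to

$$h_y(xz)=f_{i,y}(h_y(x),z).$$

For a set $S$ of words of length $i$, let $e_y(S)=\{(h_y(x),z):xz\in S\}$. Thus $h_y(S)=f_{i,y}(e_y(S))$.

**Definition 4.1.** *The program is $K$-lossless if every set $S$ of at most $K$ words of a common positive length satisfies*

$$\mathbb E_y\big[|e_y(S)|-|h_y(S)|\big]\le\eta|S|.$$

**Lemma 4.1.** *Let $L=2^wK$ and $|Y|=3\ell/\eta\le N$. Independent uniformly random maps $f_{i,y}$ form a $K$-lossless program with probability at least $1-2\ell2^{-N}$.*

*Proof.* Fix $i$, the maps of the earlier layers, and a set $S$ of $s\le K$ words of length $i$. Reveal the values of $f_{i,y}$ on $e_y(S)$ one at a time, for every $y$. There are at most $s|Y|$ values. Each repeats an earlier value for the same seed with conditional probability at most $K/L=2^{-w}$.

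A violation requires at least $\eta s|Y|=3\ell s$ repeats. Its probability is therefore at most $2^{s|Y|}2^{-3\ell ws}\le2^{-2Ns}$. Sum over the at most $2^{Ns}$ sets $S$, and then over $s$ and $i$. □

**Definition 4.2.** *Vectors $v_s\in\{\pm d^{-1/2}\}^d$, $s\in\Sigma$, are $(r,H)$-evasive if, for every $0\preceq Q\preceq I$ with $\operatorname{Tr}Q\le r$, at most $H$ indices $s$ satisfy $v_s^TQv_s>1/2$.*

The columns of a normalized Hadamard matrix are $(H/2,H)$-evasive for every $H$, because $\sum_sv_s^TQv_s=\operatorname{Tr}Q$. Random vectors allow $|\Sigma|$ to be much larger than $d$.

**Lemma 4.2.** *If $\ln|\Sigma|\le d/64$, independent uniform vectors are $(d/16,200d)$-evasive with probability at least $1-e^{-d^2/2}$.*

*Proof.* Fix $0\preceq Q\preceq I$ with $\operatorname{Tr}Q\le d/16$. Let $\sigma$ be a uniform sign vector and $u$ a standard Gaussian vector. Then

$$\mathbb E\,e^{\sigma^TQ\sigma/4}=\mathbb E\,e^{u^TQ^{1/2}\sigma/\sqrt2}\le\mathbb E\,e^{u^TQu/4}=\det(I-Q/2)^{-1/2}\le e^{\operatorname{Tr}Q/2}.$$

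Hence $\Pr[v_s^TQv_s>1/4]\le e^{-d/32}$. The admissible matrices $Q$ contain a $1/4$-net in operator norm of size at most $9^{d^2}$. If evasiveness fails, some net point exceeds $1/4$ on $200d$ of the vectors. This has probability at most $9^{d^2}(|\Sigma|e^{-d/32})^{200d}\le e^{-d^2/2}$. □

### 4.2. The Reduction

Fix a $K$-lossless program and the state set $\Sigma=\mathcal L\times\{0,1\}^w\times\{0,1\}^w$. Fix $(r,H)$-evasive vectors $v_s\in\mathbb R^d$ for $s\in\Sigma$, an integer $k\ge1$, and a perfect square $t\ge1$. Assume

$$K\le L,\qquad 1\le H\le\eta K/2^w,\qquad t\le d,\qquad|\Sigma|\sqrt t\le d^{3/2}.\tag{1}$$

**Automata.** A *track* is a pair $\tau=(y,j)$ consisting of a seed and a clause group. A *block* is a pair $B=(i,\tau)$, where $0\le i\le\ell$ is its layer. There are $M=(\ell+1)\ell|Y|$ blocks. A *node* is a pair $(B,s)$ with $s\in\Sigma$. The third component of a state is read as a subset of the clause group.

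The start node of a track lies in layer 0 and has state $(a_0,0^w,\emptyset)$. Let $\alpha$ be a node of track $(y,j)$ in layer $i<\ell$, with state $(a,z,F)$. For a letter $z'$, its successor $\alpha z'$ lies in layer $i+1$ of the same track and has state

$$(f_{i,y}(a,z),\ z',\ F').$$

Here $f_{0,y}\equiv a_0$, and $F'$ adds to $F$ those clauses of group $j$ that are satisfied by assigning $z'$ to variable group $i+1$. A node in layer $\ell$ is *rejecting* if its set $F$ is not the whole group.

Write $\alpha_\tau(x)$ for the node that track $\tau$ reaches on the word $x$. The node $\alpha_\tau(xz)$ records $(h_y(x),z)$, and so it determines $h_y(xz)$.

**Variables.** We describe the constraints in terms of $Z=\Gamma X$, where $\Gamma=2M\lceil\sqrt k\rceil$. On disjoint index sets, $Z$ has the following principal submatrices:

- $k$ *copies* $Z^1,\dots,Z^k$, each indexed by the nodes;
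- one $kd\times kd$ matrix $W^B$ for each block $B$.

Thus $n=kM(|\Sigma|+d)$. With $\mathbf e_1,\dots,\mathbf e_k$ the standard basis of $\mathbb R^k$, define the residuals

$$E^B=W^B-\sum_{c=1}^k\sum_{s\in\Sigma}Z^c[(B,s),(B,s)]\ \ \mathbf e_c\mathbf e_c^T\otimes v_sv_s^T.$$

**Constraints.** For every copy $c$ and all nodes $\alpha,\beta$ in a common layer, we require:

- (C1) $Z^c[\alpha,\beta]\ge1$ if $\alpha$ and $\beta$ are start nodes.
- (C2) $0\le Z^c[\alpha,\beta]\le\min\{Z^c[\alpha,\alpha],Z^c[\beta,\beta]\}$.
- (C3) $2^{-w}\big(\sum_zZ^c[\alpha z,\beta z]-Z^c[\alpha,\beta]\big)\ge0$ if the layer is below $\ell$.
- (C4) $|\Sigma|^{-1}\big(1-\sum_sZ^c[(B,s),(B,s)]\big)\ge0$ for every block $B$.
- (C5) $Z^c[\alpha,\alpha]\le0$ if $\alpha$ is rejecting.

Let $\mathcal U=\{u/(2\sqrt t):u\in\mathbb Z^t,\ \|u\|_2\le2\sqrt t\}$. These integer vectors have $\ell_1$ norm at most $2t$, so $|\mathcal U|\le2^t\binom{3t}{t}\le16^t$. For $0\ne x\in\mathbb R^t$, rounding the coordinates of $2\sqrt t\,x/\|x\|_2$ toward zero shows that

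$$\max_{u\in\mathcal U}\langle u,x\rangle\ge\|x\|_2/2.\tag{2}$$

Partition the $(kd)^2$ positions of each $E^B$ into $\lceil(kd)^2/t\rceil$ sets of size at most $t$. Padding with zeros where needed, we require:

- (C6) $\langle u,E^B|_{\mathcal I}\rangle\le0$ for every such set $\mathcal I$ and every $u\in\mathcal U$.

Every coefficient matrix has Frobenius norm at most $\sqrt2$. For (C6), the coefficients on $W^B$ have squared norm at most 1. Those on the copies have squared norm at most $|\Sigma|\|u\|_1^2/d^2\le|\Sigma|t/d^2\le1$, by (1).

To pass from $Z$ to $X$, we keep the coefficient matrices and divide the right-hand sides by $\Gamma$. Hence $1\le\Delta\le2$ and $m=O(16^tn^2)$. Finally, set

$$\Lambda=\frac{64M^2d^{3/2}}{\eta\sqrt t},\qquad\epsilon=\frac1{k\lceil\Lambda\rceil}.\tag{3}$$

**Theorem 4.3.** *If $\varphi$ is satisfiable, the constraints have a p.s.d. solution of rank $k$ with $\|X\|_F\le1$. If $\varphi$ is unsatisfiable, every $\epsilon$-feasible real matrix has rank greater than $kr/(2M)$.*

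*Proof of the first statement.* Run every track on a satisfying assignment, and let $s(B)$ be the state visited in block $B$. Define a vector $\zeta_c$ as follows. In copy $c$ it is the indicator of the visited nodes. On the index set of $W^B$ it equals $\mathbf e_c\otimes v_{s(B)}$. It vanishes elsewhere.

The matrix $Z=\sum_c\zeta_c\zeta_c^T$ satisfies (C1)–(C5), and all its residuals vanish. The vectors $\zeta_c$ have disjoint supports and squared norm $2M$. So $Z$ has rank $k$ and $\|Z\|_F=2M\sqrt k\le\Gamma$. □

The next two subsections prove the second statement.

### 4.3. Satisfiability via Concentrated Flows

**Lemma 4.4.** *Suppose we are given numbers $\pi(\alpha)$ for all nodes, and $J(\alpha,\beta)$ for all pairs of nodes in a common layer, such that:*

1. *$0\le J(\alpha,\beta)\le\min\{\pi(\alpha),\pi(\beta)\}$;*
2. *$J\ge1-\eta$ on pairs of start nodes;*
3. *$J(\alpha,\beta)\le\sum_zJ(\alpha z,\beta z)+2^w\eta/K$ in all layers below $\ell$;*
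4. *each block has $\pi$-mass at most $1+\eta$, of which at most $\eta$ is on rejecting nodes;*
5. *each block has a set of at most $H$ "heavy" nodes, outside of which its mass is at most $\eta$.*

*Then $\varphi$ is satisfiable.*

*Proof.* Let $\mathcal P$ be a set of pairs $(x,\tau)$ whose words have a common length. With $\tau,\tau'$ independent uniform tracks, define

$$\Phi(\mathcal P)=\sum_x\mathbb E_{\tau,\tau'}\Big[\mathbf 1\{(x,\tau),(x,\tau')\in\mathcal P\}\,J(\alpha_\tau(x),\alpha_{\tau'}(x))\Big].$$

We construct sets $\mathcal P_0,\dots,\mathcal P_\ell$, where $\mathcal P_i$ has words of length $i$, with three properties:

- (a) For each track $\tau=(y,j)$, the words paired with $\tau$ have distinct values of $h_y$.
- (b) At most $K/2^w$ words occur.
- (c) $\Phi(\mathcal P_i)\ge1-\eta-9i\eta$.

Let $\mathcal P_0$ pair the empty word with every track. Given $\mathcal P_i$, put

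$$\mathcal P'=\{(xz,\tau):(x,\tau)\in\mathcal P_i,\ z\in\{0,1\}^w\}.$$

At most $K$ words occur in $\mathcal P'$. Condition 3 and (b) give $\Phi(\mathcal P')\ge\Phi(\mathcal P_i)-\eta$.

By (a), the words $xz$ paired with a given track have distinct pairs $(h_y(x),z)$, so they reach distinct nodes. Therefore the weights

$$\omega(x)=\mathbb E_\tau\big[\mathbf 1\{(x,\tau)\in\mathcal P'\}\,\pi(\alpha_\tau(x))\big]$$

have sum at most $1+\eta\le2$. We now prune $\mathcal P'$ in three steps.

*Collisions.* Order the words of $\mathcal P'$ by nonincreasing weight. Delete $(x,\tau)$ if some earlier word paired with $\tau$ in $\mathcal P'$ has the same hash. Let $\theta(x)$ be the fraction of all tracks on which $x$ is deleted.

Let $S$ be an initial segment of the order. The words of $S$ paired with $\tau=(y,j)$ correspond injectively to a subset $A\subseteq e_y(S)$. Exactly $|A|-|f_{i+1,y}(A)|$ of them are deleted. This quantity is monotone in $A$, so it is at most $|e_y(S)|-|h_y(S)|$. Losslessness gives $\sum_{x\in S}\theta(x)\le\eta|S|$, and summation by parts yields

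$$\sum_x\theta(x)\omega(x)\le\eta\sum_x\omega(x)\le2\eta.$$

In a term of $\Phi$ lost because $(x,\tau)$ is deleted, bound $J$ by the mass $\pi(\alpha_{\tau'}(x))$ on the *other* track. Since $\tau$ and $\tau'$ are independent, these terms total at most $\sum_x\theta(x)\omega(x)$. The same holds with the roles exchanged. So this step loses at most $4\eta$, and it restores (a).

*Light nodes.* Delete $(x,\tau)$ if $\alpha_\tau(x)$ is not heavy. This time bound $J$ by the mass of that node. The nodes in a track are distinct, so condition 5 limits the loss to $2\eta$.

*Rare words.* Delete every word that now survives on less than an $\eta$ fraction of the tracks. Such a word contributes at most $\eta\,\omega(x)$ to $\Phi$, so the loss is at most $2\eta$.

Call the result $\mathcal P_{i+1}$. Each track retains at most $H$ words, and each remaining word is retained by at least an $\eta$ fraction of the tracks. So at most $H/\eta\le K/2^w$ words remain, which is (b). The total loss is at most $9\eta$, which gives (c).

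Suppose now that $\varphi$ is unsatisfiable. Then every full word is rejected by at least a $1/\ell$ fraction of the tracks. By (a) and condition 4, the terms of $\Phi(\mathcal P_\ell)$ in which $\tau$ rejects total at most $\eta$. In the other terms, bound $J$ by the mass on $\tau'$. They total at most $(1-1/\ell)(1+\eta)$. Hence

$$1-\eta-9\ell\eta\le\Phi(\mathcal P_\ell)\le1-1/\ell+2\eta.$$

This implies $1/\ell\le12\ell\eta$, contrary to $\eta=1/(20\ell^2)$. □

### 4.4. Concentration via Low Rank

*Proof of the second statement of Theorem 4.3.* Let $X$ be $\epsilon$-feasible with rank at most $kr/(2M)$. We verify the hypotheses of Lemma 4.4 for one of the copies. By (1) and (3), $Z$ violates each of (C1)–(C6) by at most

$$\xi=\Gamma\epsilon\le\frac{\eta\sqrt t}{16M\sqrt k\,d^{3/2}}\le\frac{\eta}{16|\Sigma|}.\tag{4}$$

Put $\pi^c(\alpha)=\max\{Z^c[\alpha,\alpha],0\}$. By (C2), this changes each diagonal entry by at most $\xi$. By (2) and (C6), each part of the partition of $E^B$ has Euclidean norm at most $2\xi$. Therefore

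$$\|E^B\|_F\le3\xi kd/\sqrt t.$$

Let $P^B$ be the orthogonal projection onto the column space of $W^B$, and let $Q^{B,c}$ be its $c$-th diagonal $d\times d$ block. Then

$$0\preceq Q^{B,c}\preceq I,\qquad\sum_c\operatorname{Tr}Q^{B,c}=\operatorname{rank}W^B\le\frac{kr}{2M}.$$

Define the nonnegative numbers

$$\psi(B,c)=\sum_s\pi^c(B,s)\big(1-v_s^TQ^{B,c}v_s\big).$$

Since $(I-P^B)W^B=0$ and $\|I-P^B\|_F\le\sqrt{kd}$, the definition of $E^B$ gives

$$\sum_c\psi(B,c)\le-\operatorname{Tr}\big((I-P^B)E^B\big)+k|\Sigma|\xi\le\frac{4\xi(kd)^{3/2}}{\sqrt t}\le\frac{\eta k}{4M}.$$

The last two inequalities use (1) and (4). Summing over the $M$ blocks,

$$\sum_c\sum_B\left(\frac{\operatorname{Tr}Q^{B,c}}r+\frac{2\psi(B,c)}\eta\right)\le k.$$

So some copy $c$ has $\operatorname{Tr}Q^{B,c}\le r$ and $\psi(B,c)\le\eta/2$ for every $B$. Fix this copy and write $\pi=\pi^c$.

Call $(B,s)$ heavy if $v_s^TQ^{B,c}v_s>1/2$. By evasiveness, each block has at most $H$ heavy nodes. Its other nodes have total mass at most $2\psi(B,c)\le\eta$. This is condition 5.

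Let $J(\alpha,\beta)$ be the point of $[0,\min\{\pi(\alpha),\pi(\beta)\}]$ nearest to $Z^c[\alpha,\beta]$. Condition 1 holds by definition, and $|J(\alpha,\beta)-Z^c[\alpha,\beta]|\le\xi$ by (C2). The remaining conditions follow from (4):

- By (C1), $J\ge1-2\xi$ on pairs of start nodes.
- By (C3), condition 3 holds with error $2^w\xi+(2^w+1)\xi\le2^w\eta/K$.
- By (C4), each block has mass at most $1+2|\Sigma|\xi$.
- By (C5), the rejecting nodes of a block have mass at most $|\Sigma|\xi$.

Lemma 4.4 now shows that $\varphi$ is satisfiable. □

### 4.5. Choice of Parameters

In both proofs, $\Lambda$ will not depend on $k$. We take $k=\lceil\Lambda^{\mu/(1-\mu)}\rceil$, so that $k=\Theta(\epsilon^{-\mu})$. From (3), with absolute implied constants,

$$(kt/\epsilon^2)^{1/3}=\Theta\big(kd\,(M^2/\eta)^{2/3}\big).\tag{5}$$

*Proof of Theorem 3.1.* Take $w=t=1$ and $\ell=N$, and let $p$ be a large constant. Choose powers of two

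$$g\in[N^p,2N^p),\qquad q\in[20pN^3g,\,40pN^3g).$$

Identify a word $x$ with the polynomial $\sum_ix_iT^{i-1}\in\mathbb F_q[T]$. Take $Y=\mathbb F_q$, $\mathcal L=\mathbb F_q^p$, $a_0=0$, and

$$f_{i,y}(a,z)=a+z\,G_y(T^{i-1}).$$

By additivity, $h_y=G_y$. Since $Ngp\le\eta q$ and $|e_y(S)|\le|S|$, Theorem 2.1 shows that this program is $K$-lossless for $K=g^p$.

Use Hadamard vectors with $d=|\Sigma|=4q^p$, $H=\lfloor\eta K/2\rfloor$ and $r=H/2$. Then (1) holds for large $N$, and the reduction is deterministic and runs in polynomial time. With implied constants depending on $p$,

$$d=\Theta(N^{p^2+3p}),\qquad d/r=\Theta(N^{3p+2}),\qquad M=\Theta(N^{p+5}).$$

So for large $N$, each of $d/r$, $M$ and $1/\eta$ is $d^{O(1/p)}$. By (5),

$$\frac{kr}{2M}\ge d^{-O(1/p)}(k/\epsilon^2)^{1/3}.$$

Since $d\le1/\epsilon$, a large enough $p$ makes the right-hand side at least $\epsilon^\delta(k/\epsilon^2)^{1/3}$. Apply Theorem 4.3. □

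*Proof of Theorem 3.2.* Now let $\ell$ be a large constant, and pad $\varphi$ so that $w=N/\ell$ is an integer. Let $t$ be the largest perfect square not exceeding $w$, and take

$$d=2^{10w},\quad r=\frac d{16},\quad H=200d,\quad K=\frac{2^wH}{\eta},\quad L=2^wK,\quad|Y|=\frac{3\ell}\eta.$$

Then $|\Sigma|=4000\ell^22^{14w}$, while $d^{3/2}=2^{15w}$. So (1) holds for large $N$. Choose the program and the vectors at random. By Lemmas 4.1 and 4.2, they have the required properties with probability $1-o(1)$.

For large $N$, the numbers $n$, $m$, $1/\epsilon$ and the construction time are at most $2^{C_\mu w}$, where $C_\mu$ does not depend on $\ell$. In particular $\log m=O(C_\mu t)$. The numbers $M$ and $\eta$ depend only on $\ell$. Hence (5) gives

$$\frac{kr}{2M}=\frac{kd}{32M}\ge c_0\left(\frac{k\log m}{\epsilon^2}\right)^{1/3}$$

for some $c_0=c_0(\ell,\mu)>0$.

By Theorem 4.3, an algorithm as in the statement would decide $\varphi$ in time $O(2^{\kappa C_\mu N/\ell})$. For $\ell>\kappa C_\mu/\gamma$, this contradicts the randomized ETH. □

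### 4.6. Discussion

**The convex set:** Section 4.4 uses neither symmetry nor a norm bound on $X$. The lower bounds therefore hold for every set containing the p.s.d. part of the unit Frobenius ball.

**Comparison of the reductions:** The first reduction has polynomially many blocks and loses a small power of $\epsilon$. The second has constantly many. Its hashing still wastes a power of $2^w$ in the number of states, but this does not affect the rank bound, because the evasive vectors place all states in dimension $d=\Theta(H)$. Testing $t$ entries at once in (C6) supplies the factor $(\log m)^{1/3}$.

**Limitations:** The constant $c_0$ depends on the exponent $\kappa$ of the running time. The hard instances have $\log m=\Theta(\log(\Delta/\epsilon))$, and we make no claim of tightness for much larger $m$. Our lower bounds do not cover algorithms that are polynomial only for each fixed $\Delta/\epsilon$.

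## 5. A Matching Algorithm

We now show that the lower bound cannot be improved. In this section, real arithmetic, singular value decompositions and sampling of random rotations are treated as exact operations.

**Theorem 5.1.** *For either choice of $\mathcal C$ and any feasible instance, a randomized algorithm with expected running time polynomial in $n$, $m$ and $\Delta/\epsilon$ finds an $\epsilon$-feasible $X\in\mathcal C$ of rank*

$$O\Big(k^*+\big(k^*\Delta^2\log m/\epsilon^2\big)^{1/3}\Big).$$

*Proof.* Run RMP-OCP with tolerance $\epsilon/2$. By Theorem 4.2 of (Meka et al., 2008) and its proof, the output $\bar X$ is $\epsilon/2$-feasible and is an average of matrices in $\mathcal C$ of rank at most $k^*$. Let $k\le k^*$ be the largest of these ranks. If $\operatorname{rank}\bar X\le k$, we are done.

Otherwise write $\bar X=U\operatorname{diag}(\sigma)V^T$, with $\sigma$ nonincreasing and with $U=V$ in the p.s.d. case. Choose $\lambda>0$ such that $\sum_j\min\{1,\sigma_j/\lambda\}=k$. Let $k_0\le k$ be the number of singular values that are at least $\lambda$. The others sum to $(k-k_0)\lambda$. Put

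$$\nu=\sum_{j\le k_0}\sigma_j^2+(k-k_0)\lambda^2,\qquad F=U\operatorname{diag}(\max\{\sigma_j,\lambda\})V^T.$$

Then $\langle F,\bar X\rangle=\nu$. The squares of the top $k$ singular values of $F$ also sum to $\nu$, so $\langle F,X\rangle\le\sqrt\nu$ for every $X\in\mathcal C$ of rank at most $k$. Averaging gives $\nu\le\sqrt\nu$. Hence $k\lambda^2\le\nu\le1$.

We keep the top $k_0$ singular values and modify the remaining block $T$ of $U^T\bar XV$, maintaining

$$0\preceq T\preceq\lambda I,\qquad\operatorname{Tr}T\le(k-k_0)\lambda.\tag{6}$$

Under (6) we have $\|T\|_F^2\le(k-k_0)\lambda^2$. So the full matrix has squared norm at most $\nu$ and stays in $\mathcal C$.

Let $s_0=8k+C(k\Delta^2\log m/\epsilon^2)^{1/3}$ for a large constant $C$. While $s=\operatorname{rank}T$ exceeds $s_0$, do the following.

1. Let $S$ be the restriction of $T$ to eigenvectors for its $s'=2\lfloor s/4\rfloor$ smallest positive eigenvalues.
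2. Draw $G$ uniformly from $SO(s')$ and put $\Omega=G\operatorname{diag}(I_{s'/2},-I_{s'/2})G^T$.
3. Replace $S$ by $S^{1/2}(I\pm \Omega)S^{1/2}$, choosing the sign so that the trace does not increase.

At least $s/2$ eigenvalues of $T$ are as large as $\|S\|_{\rm op}$. Thus

$$\|S\|_{\rm op}\le2k\lambda/s\le\min\{\lambda/2,\ 2\sqrt k/s\}.$$

The new block lies between $0$ and $2S$, so (6) is preserved. The rank drops by $s'/2\ge s/8$.

Constraint $i$ changes by $\pm\operatorname{Tr}(B_i\Omega)$, for a matrix $B_i$ with $\|B_i\|_F\le\Delta\|S\|_{\rm op}$. As a function of $G$, the quantity $\operatorname{Tr}(B_i\Omega)$ has mean zero and is $2\|B_i\|_F$-Lipschitz. By Theorem 2.2 and a union bound, with probability at least $1/2$ all $m$ changes have absolute value

$$O\big(\Delta\sqrt{k\log m}\;s^{-3/2}\big).$$

We redraw $G$ until this happens.

The successive values of $s$ decrease geometrically and exceed $s_0$. So the total change in each constraint is $O(\Delta\sqrt{k\log m}\,s_0^{-3/2})$, which is at most $\epsilon/2$ for large $C$. The final rank is at most $k+s_0$. □

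## 6. Conclusion

We have determined how far the guarantees of (Meka et al., 2008) can be improved for the Frobenius ball and its p.s.d. part, when $m$ is polynomial in $\Delta/\epsilon$. The exponent of $\Delta/\epsilon$ can be lowered from 2 to $2/3$, and any smaller exponent is NP-hard to achieve efficiently. Under the randomized ETH, the worst-case factor $(\Delta^2\log m/\epsilon^2)^{1/3}$ is optimal up to a constant. No improvement in regret bounds can take an efficient online learning method below it.

Three questions remain. Does the constant-factor statement follow from P $\ne$ NP alone? Can $c_0$ be made independent of the running time exponent? What is the best factor when $m$ is far larger than any polynomial in $\Delta/\epsilon$?

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing, 18*, 3–15.

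Argyriou, A., Foygel, R., & Srebro, N. (2012). Sparse prediction with the k-support norm. *NIPS*.

Barto, L., & Kozik, M. (2022). Combinatorial gap theorem and reductions between promise CSPs. *SODA*.

Barvinok, A. (2002). *A course in convexity*. American Mathematical Society.

Chawin, D., & Haviv, I. (2025). New hardness results for low-rank matrix completion. arXiv:2506.18440.

Gao, S. (2026). Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.

Grussler, C., Rantzer, A., & Giselsson, P. (2016). Low-rank optimization with convex constraints. arXiv:1606.01793.

Guruswami, V., Ren, X., & Sandeep, S. (2024). Baby PIH: parameterized inapproximability of Min CSP. *CCC*.

Guruswami, V., Ren, X., & Tang, S. (2026). Strong inapproximability for a promise rank problem. arXiv:2605.11545.

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM, 56*(4).

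Hardt, M., Meka, R., Raghavendra, P., & Weitz, B. (2014). Computational limits for matrix completion. *COLT*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci., 63*, 512–530.

Jain, V. (2026). The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

Meckes, E. (2019). *The random matrix theory of the classical compact groups*. Cambridge University Press.

Meka, R., Jain, P., Caramanis, C., & Dhillon, I. S. (2008). Rank minimization via online learning. *ICML*.

Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation, 54*, 435–447.
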